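# When does simultaneous training generalize better? Sharp rates for non-convex minimax learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Farnia and Ozdaglar bounded the generalization risk of stochastic gradient descent ascent (SGDA) and of its best-response counterpart (SGDmax) in non-convex strongly-concave problems. Their exponents deteriorate with the stepsize ratio for SGDA and with the condition number for SGDmax. We remove both effects and prove matching lower bounds on the generalization risk itself. For SGDA, we determine the worst-case risk up to constant factors, jointly in the sample size, the iteration count and the condition number. This includes merely concave objectives. SGDmax has the same rate as SGDA when its max player responds to one sample, and a polynomially worse rate when it responds to the whole training set. We also determine the rate of SGDA in non-convex non-concave problems, where the stepsize ratio does enter the exponent.

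## 1 Introduction

A minimax learner, such as a generative adversarial network, can be trained by moving both players at once (SGDA) or by letting the max player best-respond before each descent step (SGDmax). Farnia and Ozdaglar (2021) asked how this choice affects generalization.

Their main result, Theorem 5 of the arXiv version, concerns $\ell$-smooth non-convex $\mu$-strongly-concave objectives. The learner has $n$ samples and takes $T$ steps, of size $c/t$ for the min player and $r^2c/t$ for the max player. Writing $q=c\ell$ and $\kappa=\ell/\mu$, their bounds have order

$$
\frac{T^{a/(a+1)}}{n},\qquad a=(r+1)q\ \text{ for SGDA},\qquad a=\Big(\frac\kappa2+1\Big)q\ \text{ for SGDmax}. \tag{1}
$$

These bounds favor simultaneous training with similar stepsizes. A comparison of upper bounds, however, does not establish that either algorithm is better. We show that both exponents can be lowered to $a=q$ and no further, so that:

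> *In strongly-concave problems, the generalization exponent is set by the min player's stepsize. Best responses worsen the rate through the number of samples they use.*

The following table lists the worst-case rates, multiplied by $n$. Here $\mathrm{SGDmax}_K$ best-responds to $K$ samples, and $Q=r^2q$.

| Algorithm | Max player's problem | Rate $\times\,n$ |
|---|---|---|
| SGDA | concave, $2\le\kappa\le\infty$ | $\min\{n,\ T,\ (\kappa T^q)^{1/(q+1)},\ (nT^q)^{1/(q+2)}\}$ |
| $\mathrm{SGDmax}_K$ | strongly concave, fixed $\kappa\ge 2$ | $\min\{n,\ T^q,\ (KT)^{q/(q+1)}\}$ |
| SGDA | non-concave | $\min\{n,\ T,\ (nT^Q)^{2/(2Q+3)}\}$ |

Our contributions are:

- Removing $r$ and $\kappa$ from the exponents in (1), under the same assumptions,
- Determining the rate of SGDA across the whole range from strongly concave to concave objectives,
- Proving a separation between simultaneous and best-response training, and identifying when it occurs,
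- Determining the rate of SGDA without concavity.

## 2 Related Work

**Stability of minimax learners:** Farnia and Ozdaglar (2021) build on Bousquet and Elisseeff (2002) and Hardt et al. (2016). Their Theorems 5 and 6 together give $a=\min\{r+1,r^2\}q$ for SGDA, which equals our value only at $r=1$. Lei et al. (2021) observed that their generalization argument exchanges a maximum with an average, and gave a valid conversion from stability at the cost of a factor $1+\kappa$. Lei et al. also treat weakly-convex weakly-concave problems with equal stepsizes. S. Zhang et al. (2024) use the stability of SGDA to study stationarity. Zeng et al. (2026) analyze biased methods in convex-concave problems.

**Generalization without strong concavity:** Ozdaglar et al. (2022) show that $\epsilon$-stability gives generalization risk $O(\sqrt\epsilon)$ in non-convex concave problems. They also compare GDA with GDmax under a different metric, the primal gap. Bassily et al. (2023) control a stable learner through its distance from its mean. We use a conditional form of that idea for non-concave problems.

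**Lower bounds and batch size in minimization:** Y. Zhang et al. (2022) study the tightness of stability bounds for SGD. Charles and Papailiopoulos (2018) give settings in which SGD is stable and full-batch descent is not, and Nikolakakis et al. (2023) bound the generalization error of full-batch descent. Our constructions borrow the ideas of indexing directions by subsets and of storing training data in the iterate (Feldman, 2016; Amir et al., 2021; Schliserman et al., 2024). The product feature map we use appears in Stoudenmire and Schwab (2016).

**Two-timescale optimization:** Lin et al. (2020) prove convergence with a stepsize ratio of order $\kappa^2$, a regime where (1) approaches $T/n$ for large $\kappa$. They also use the weak convexity of maximized objectives. Stepsize-weighted norms are standard in primal-dual analysis (Chambolle and Pock, 2011). Our upper bounds rely on both tools.

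## 3 Preliminaries

Let $\mathcal W,\Theta$ be closed convex subsets of Euclidean spaces, and let $\Pi$ denote Euclidean projection. The dataset $S=(z_1,\dots,z_n)$ is i.i.d., and the initial point does not depend on it. Fix $c>0$ and $r\ge1$, and set

$$\alpha_t=c/t,\qquad \beta_t=r^2c/t,\qquad q=c\ell,\qquad Q=r^2q .$$

At step $t$, **SGDA** draws $i_t$ uniformly from $[n]$ and sets

$$
w_t=\Pi_{\mathcal W}\big(w_{t-1}-\alpha_t\nabla_wf(w_{t-1},\theta_{t-1};z_{i_t})\big),\qquad
\theta_t=\Pi_\Theta\big(\theta_{t-1}+\beta_t\nabla_\theta f(w_{t-1},\theta_{t-1};z_{i_t})\big).
$$

For $1\le K\le n$, $\mathbf{SGDmax}_K$ draws a uniform $K$-subset $B_t\subseteq[n]$ and a uniform $i_t\in B_t$, and sets

$$
\theta_t=\arg\max_{\theta\in\Theta}\frac1K\sum_{i\in B_t}f(w_{t-1},\theta;z_i),\qquad
w_t=\Pi_{\mathcal W}\big(w_{t-1}-\alpha_t\nabla_wf(w_{t-1},\theta_t;z_{i_t})\big).
$$

Draws at different steps are independent, and the output is $w_T$. The case $K=1$ is the algorithm analyzed in the proof of (1). The case $K=n$ solves the empirical maximization problem exactly. In every case the min player computes one sample gradient per step.

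**Assumption 1.** The diameter of $\Theta$ is at most $D$. For every $z$, we have $0\le f(\cdot,\cdot;z)\le M$ and $\|\nabla f\|\le L$, and $\nabla f$ is $\ell$-Lipschitz in $(w,\theta)$.

**Assumption 2.** For all $w,z$, the function $f(w,\cdot;z)$ is $\mu$-strongly concave, where $\mu\ge0$. We write $\kappa=\ell/\mu\in[1,\infty]$. For SGDmax we require $\mu>0$.

These assumptions cover the setting of (1), which takes $\mu>0$ and $0\le f_{\max}\le1$ for $f_{\max}(w;z)=\max_\theta f(w,\theta;z)$. Indeed, strong concavity and $\|\nabla f\|\le L$ give $\operatorname{diam}\Theta\le2L/\mu$ and $f_{\max}-f\le L^2/(2\mu)$. After adding a constant to $f$, we may take $M=1+L^2/(2\mu)$.

## 4 Stability-based Analysis of the Minimax Risk

The true and empirical worst-case risks are

$$
R(w)=\max_\theta\mathbb E_zf(w,\theta;z),\qquad R_S(w)=\max_\theta\frac1n\sum_{i=1}^nf(w,\theta;z_i).
$$

We distinguish two generalization risks:

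$$
\epsilon_{\rm gen}=\mathbb E\big[R(w_T)-R_S(w_T)\big],\qquad
\bar\epsilon_{\rm gen}=\mathbb E\Big[\mathbb E_zf_{\max}(w_T;z)-\frac1n\sum_{i=1}^n f_{\max}(w_T;z_i)\Big].
$$

Farnia and Ozdaglar state (1) for $\epsilon_{\rm gen}$, while their proof addresses $\bar\epsilon_{\rm gen}$. We improve the exponents for both.

**Definition 1.** An algorithm is *$(p,\delta)$-stable* if for each $j\in[n]$ there is an event $E_j$, determined by its random draws, such that

$$\Pr(E_j^c)\le p,\qquad \mathbb E\big[\|w_T(S)-w_T(S')\|\,\mathbf 1_{E_j}\big]\le\delta$$

whenever $S,S'$ differ only at index $j$ and both runs use the same draws.

The next statement combines the conditioning argument of Hardt et al. (2016) with the stable best responses of Lei et al. (2021) and Ozdaglar et al. (2022). We keep $p$ and $\delta$ separate because only $\delta$ is multiplied by the condition number.

**Proposition 1.** *Under Assumptions 1 and 2, a $(p,\delta)$-stable algorithm satisfies, for every $\lambda\ge0$ with $\mu+\lambda>0$,*

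$$
\bar\epsilon_{\rm gen}\le Mp+L\delta,\qquad
\epsilon_{\rm gen}\le Mp+L\Big(1+\frac{\ell}{\mu+\lambda}\Big)\delta+\frac{\lambda D^2}2 .
$$

*Proof.* See Appendix A.2. ∎

**Definition 2.** For an algorithm $\mathcal A$, let $\mathcal E_\kappa(\mathcal A)$ be the supremum of $\epsilon_{\rm gen}$ over all dimensions, feasible sets, initial points, distributions and objectives satisfying Assumptions 1 and 2. Define $\mathcal E_{\rm nc}(\mathcal A)$ in the same way under Assumption 1 alone.

Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $c,r,\ell,L,M,D$.

## 5 Generalization Analysis for Non-convex Concave Minimax Problems

We begin with an explicit replacement for (1). It does not need the restriction $r\le\kappa$ imposed there.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\mu>0$. For SGDA let $\gamma=r$ and $K=1$. For $\mathrm{SGDmax}_K$ let $\gamma=\kappa+1$. Put $\tau=2q(q+1)\gamma^2$ and*

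$$
\mathcal B(G)=\frac Mn\left[K(\tau+1)+\Big(1+\frac1q\Big)\Big(\frac{6c\gamma LG}{M}\Big)^{\frac1{q+1}}(KT)^{\frac q{q+1}}\right].
$$

*Then $\bar\epsilon_{\rm gen}\le\mathcal B(L)$ and $\epsilon_{\rm gen}\le\mathcal B((\kappa+1)L)$. For SGDA, the first bound also holds when $\mu=0$.*

*Proof.* See Appendix A.3. ∎

For example, take $q=1$ and $r=\kappa=100$. The bound (1) for SGDA grows as $T^{101/102}$, whereas Theorem 1 grows as $T^{1/2}$.

The gain for SGDA comes from measuring distances in the norm $(\|w\|^2+\|\theta\|^2/r^2)^{1/2}$, in which the interaction between the players cancels to first order. The gain for SGDmax comes from the fact that maximization adds only positive curvature.

The next theorem gives the exact order for SGDA. Its constants do not depend on $\kappa$.

**Theorem 2.** *For all $n,T\ge1$ and $2\le\kappa\le\infty$,*

$$
\mathcal E_\kappa(\mathrm{SGDA})\asymp\frac1n\min\Big\{n,\ T,\ (\kappa T^q)^{\frac1{q+1}},\ (nT^q)^{\frac1{q+2}}\Big\}.
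$$

*Proof.* See Appendix A.6. ∎

Thus the price of ill-conditioning is $\kappa^{1/(q+1)}$, until the rate saturates at its value for concave objectives. Some dependence on $\kappa$ is unavoidable: with $\kappa=T$ and $n=T^2$ the rate is $T/n$. Hence the $\kappa$-free SGDA bound in (1) cannot hold for $\epsilon_{\rm gen}$ as printed.

For concave objectives, the last term of Theorem 2 gives $(T^{q/(q+1)}/n)^{(q+1)/(q+2)}$. The square-root conversion of Ozdaglar et al. (2022) would give the power $1/2$ in place of $(q+1)/(q+2)$.

We now turn to best-response training.

**Theorem 3.** *Fix $2\le\kappa<\infty$. For all $n,T\ge1$ and $1\le K\le n$,*

$$
\mathcal E_\kappa(\mathrm{SGDmax}_K)\asymp\frac1n\min\Big\{n,\ T^q,\ (KT)^{\frac q{q+1}}\Big\},
$$

*where the upper constant may also depend on $\kappa$.*

*Proof.* See Appendix A.7. ∎

**Corollary 1.** *Fix $r\ge1$ and $2\le\kappa<\infty$.*

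1. *SGDA and $\mathrm{SGDmax}_1$ both have worst-case risk of order $\min\{1,T^{q/(q+1)}/n\}$.*
2. *For every $n$ and $T=\lceil n^{1/q}\rceil$, there is a problem on which $\mathrm{SGDmax}_n$ has $\epsilon_{\rm gen}=\Omega(1)$, while SGDA from the same initial point has $\epsilon_{\rm gen}=O(n^{-q/(q+1)})$.*

*Proof.* See Appendix A.7. ∎

The two algorithms compared in (1) therefore have the same worst-case rate. Simultaneous training does have a polynomial advantage, at equal iteration counts, over solving the empirical maximization problem. An exact empirical best response passes information about all $n$ samples to the min player at the first step, and the remaining steps amplify it.

## 6 Generalization Analysis for Non-convex Non-concave Problems

Without concavity, the max player's own dynamics can expand at rate $\beta_t\ell$, and the best response can be discontinuous. Both effects change the rate.

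**Theorem 4.** *For all $n,T\ge1$,*

$$
\mathcal E_{\rm nc}(\mathrm{SGDA})\asymp\frac1n\min\Big\{n,\ T,\ (nT^Q)^{\frac2{2Q+3}}\Big\},\qquad Q=r^2q .
$$

*Proof.* See Appendix A.8. ∎

Concavity is therefore needed for the ratio-free exponent in Theorems 1 and 2. For $r=1$ and $T=n$, the rate above is $n^{-1/(2q+3)}$. Theorem 6 of Farnia and Ozdaglar states $n^{-1/(q+1)}$ in this case. Their argument applies to $\bar\epsilon_{\rm gen}$, and Theorem 4 gives the correct rate for $\epsilon_{\rm gen}$.

Our lower bounds are worst-case statements. The instances depend on $n$ and $T$ and have very high dimension. We do not determine the optimal dependence of the constants on $r$, or on $\kappa$ for SGDmax.

## Appendix A: Proofs

### A.1 Expansivity Lemmas

**Lemma 1.** *Let $\theta,\tilde\theta$ maximize differentiable functions $F,\tilde F$ over $\Theta$. If $F$ is $\nu$-strongly concave, then $\nu\|\theta-\tilde\theta\|\le\|\nabla F(\tilde\theta)-\nabla\tilde F(\tilde\theta)\|$.*

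*Proof.* Optimality gives $\langle\nabla F(\theta),\tilde\theta-\theta\rangle\le0\le\langle\nabla\tilde F(\tilde\theta),\tilde\theta-\theta\rangle$. Hence

$$\nu\|\theta-\tilde\theta\|^2\le\langle\nabla F(\theta)-\nabla F(\tilde\theta),\tilde\theta-\theta\rangle\le\langle\nabla\tilde F(\tilde\theta)-\nabla F(\tilde\theta),\tilde\theta-\theta\rangle .$$

Apply Cauchy–Schwarz. ∎

Write $\|(w,\theta)\|_r^2=\|w\|^2+\|\theta\|^2/r^2$. Projection onto $\mathcal W\times\Theta$ acts blockwise, so it is non-expansive in this norm.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold.*

1. *If $r^2\alpha\ell\le1$, an SGDA step on a fixed sample with stepsizes $(\alpha,r^2\alpha)$ is $(1+2\alpha\ell+3r^2\alpha^2\ell^2)^{1/2}$-Lipschitz in $\|\cdot\|_r$.*
2. *Fix a batch $B$, and let $G_i$ be the SGDmax step with stepsize $\alpha$ and index $i$. For uniform $i\in B$,*
$$\mathbb E_i\|G_i(w)-G_i(w')\|\le\big(1+2\alpha\ell+(1+\kappa^2)\alpha^2\ell^2\big)^{1/2}\|w-w'\|.$$

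*Proof.* (1) Restricting to the affine hulls of the feasible sets does not change the projected steps, so assume both sets have interior. Consider two points with difference $(u,v)$. Their gradient difference $(d_w,d_\theta)$ satisfies

$$
\begin{pmatrix}d_w\\d_\theta\end{pmatrix}=H\begin{pmatrix}u\\v\end{pmatrix},\qquad
H=H^\top=\begin{pmatrix}A&B\\B^\top&-C\end{pmatrix},\qquad \|H\|\le\ell,\quad C\succeq0 .
$$

For $C^2$ objectives, $H$ is the Hessian averaged along the segment. In general, mollify near a segment in the interior and pass to the limit, using compactness of this set of matrices. Boundary points follow by another limit.

The terms containing $B$ cancel in

$$\langle u,d_w\rangle-\langle v,d_\theta\rangle=u^\top Au+v^\top Cv\ge-\ell\|u\|^2+v^\top Cv .$$

Also, $\|d_w\|^2\le r^2\ell^2\|(u,v)\|_r^2$ and $\|d_\theta\|^2\le2\ell^2\|u\|^2+2\ell\,v^\top Cv$. The squared distance after the step and before projection is therefore

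$$
\begin{aligned}
&\|(u,v)\|_r^2-2\alpha\big(\langle u,d_w\rangle-\langle v,d_\theta\rangle\big)+\alpha^2\big(\|d_w\|^2+r^2\|d_\theta\|^2\big)\\
&\qquad\le(1+2\alpha\ell+3r^2\alpha^2\ell^2)\|(u,v)\|_r^2-2\alpha(1-r^2\alpha\ell)\,v^\top Cv .
\end{aligned}
$$

The subtracted term is non-negative.

(2) Let $F_B$ be the batch objective, $\theta_B(w)$ its maximizer, and $V(w)$ its maximum. By Lemma 1, $\theta_B$ is $\kappa$-Lipschitz. So $g_i(w)=\nabla_wf(w,\theta_B(w);z_i)$ is $\ell\sqrt{1+\kappa^2}$-Lipschitz. Its average $\bar g$ over $B$ satisfies

$$V(w')\ge F_B(w',\theta_B(w))\ge V(w)+\langle\bar g(w),w'-w\rangle-\tfrac\ell2\|w'-w\|^2 .$$

Exchanging $w,w'$ and adding gives $\langle\bar g(w)-\bar g(w'),w-w'\rangle\ge-\ell\|w-w'\|^2$. Now expand $\mathbb E_i\|w-w'-\alpha(g_i(w)-g_i(w'))\|^2$ and apply Jensen's inequality. ∎

### A.2 Proof of Proposition 1

We use Theorem 2.2 of Hardt et al. (2016): if $\mathbb E|g(w_T(S);z)-g(w_T(S');z)|\le\epsilon$ for all $z$ and all $S,S'$ differing in one sample, then the expected generalization gap of the loss $g$ is at most $\epsilon$. If $g\in[0,M]$ is $G$-Lipschitz, the hypothesis holds with $\epsilon=Mp+G\delta$. Taking $g=f_{\max}$ proves the first bound.

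For the second, fix $\theta^\circ\in\Theta$. Let $\theta_\lambda(w)$ maximize $\mathbb E_zf(w,\theta;z)-\frac\lambda2\|\theta-\theta^\circ\|^2$, and put $g(w;z)=f(w,\theta_\lambda(w);z)$. By Lemma 1, $g$ is $L(1+\ell/(\mu+\lambda))$-Lipschitz. The claim follows from

$$R(w)\le\mathbb E_zg(w;z)+\frac{\lambda D^2}2,\qquad R_S(w)\ge\frac1n\sum_ig(w;z_i).\qquad∎$$

### A.3 Proof of Theorem 1

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and define $K,\gamma,\tau$ as in Theorem 1. For each integer $t_0\ge\tau$, both algorithms are*

$$\Big(\frac{Kt_0}n,\ \frac{6\gamma L}{\ell n}\Big(\frac T{t_0}\Big)^q\Big)\text{-stable}.$$

*Moreover, $\mathrm{SGDmax}_K$ is $\big(0,\ 2c\gamma Le^\tau(1+1/q)T^q/n\big)$-stable.*

*Proof.* Let $E_j$ be the event that index $j$ is not used in the first $t_0$ steps. Then $\Pr(E_j^c)\le Kt_0/n$, and on $E_j$ the two runs agree through time $t_0$.

Let $d_t$ be the expectation of $\mathbf 1_{E_j}$ times the distance between the runs. We use $\|\cdot\|_r$ for SGDA and the distance in $w$ for SGDmax. Consider the effect of changing $z_j$ on one step from a common point.

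- For SGDA, the result moves by at most $2\alpha_trL\,\mathbf 1\{i_t=j\}$.
- For SGDmax, Lemma 1 shows that the best response moves by at most $\frac{2L}{\mu K}\mathbf 1\{j\in B_t\}$. So the result moves by at most $2\alpha_tL\big(\frac\kappa K\mathbf 1\{j\in B_t\}+\mathbf 1\{i_t=j\}\big)$.

Both bounds have expectation $2\alpha_t\gamma L/n$. Draws after time $t_0$ are independent of the past, and for SGDA we have $\beta_t\ell\le1$ when $t\ge\tau$. Lemma 2 therefore gives, for $t>t_0$,

$$d_t\le\exp\Big(\frac qt+\frac\tau{t^2}\Big)d_{t-1}+\frac{2c\gamma L}{nt}.$$

Unrolling yields

$$d_T\le\frac{2c\gamma L\,T^q}{n}\sum_{t>t_0}e^{\tau/t}\,t^{-q-1}.$$

For $t_0\ge\tau$ the sum is at most $e/(qt_0^q)$, which proves the first claim. For SGDmax the recursion has no stepsize restriction, so we may take $t_0=0$. The sum is then at most $e^\tau(1+1/q)$. ∎

Apply Proposition 1 with $\lambda=0$, and let $G=L$ or $G=(\kappa+1)L$ as appropriate. With $A=6c\gamma LG/M$, the risk is at most

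$$\frac Mn\Big[Kt_0+\frac Aq\Big(\frac T{t_0}\Big)^q\Big].$$

Choosing $t_0=\lceil\max\{\tau,(AT^q/K)^{1/(q+1)}\}\rceil$ gives $\mathcal B(G)$. ∎

### A.4 Common Tools for the Lower Bounds

**Normalization.** We construct instances with $\ell=1$ and $c=q$, in which $|f|$, $\|\nabla f\|$ and $\operatorname{diam}\Theta$ are at most some $C_1=C_1(q,r)$. This suffices. Scale the feasible sets and initial point by $\varsigma$, and use the objective $\ell\varsigma^2(f(\cdot/\varsigma;z)+C_1)$. This preserves $\kappa$ and the trajectories up to scale, and multiplies risks by $\ell\varsigma^2$. A sufficiently small constant $\varsigma$ gives Assumption 1.

**Constants.** Fix a non-decreasing $C^\infty$ function $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. The main objectives have the form $f=f_0+\eta F$, where $|F|,\|\nabla F\|,\|\nabla^2F\|\le C_0$. Here $C_0\ge1$ depends only on $h$ and is taken large enough for every estimate in which it appears. Set

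$$\eta=\frac1{4C_0^2(1+q)},\qquad\Lambda=2^{\lceil4/(q\eta)\rceil}.$$

For integers $1\le t\le t'$ and real $\nu>0$,

$$
\sum_{t<k\le\Lambda t}\alpha_k\ge\frac2\eta\ge8,\qquad
\prod_{t<k\le t'}\Big(1+\frac\nu k\Big)\ge e^{-\nu^2/2}\Big(\frac{t'+1}{2t}\Big)^\nu. \tag{2}
$$

The first inequality holds because each doubling of time contributes at least $q/2$. The second follows from $\log(1+x)\ge x-x^2/2$.

**A smoothness test.** Let $g\in[0,1]$, and let $H$ be a symmetric block matrix. Then

$$\|H_{11}\|\le1-\eta g^2,\quad\|H_{12}\|\le\eta C_0g,\quad\|H_{22}\|\le\tfrac34\quad\Longrightarrow\quad\|H\|\le1. \tag{3}$$

Indeed, $2\eta C_0g\|u\|\|v\|\le\eta g^2\|u\|^2+\frac14\|v\|^2$.

**Data.** Samples are uniform on $[N]$, with $N\ge2n$. If $H:[N]\to[0,\infty)$ vanishes outside the sample, then $\sum_jH(j)\le\sum_iH(z_i)$. Hence

$$\frac1n\sum_iH(z_i)-\mathbb E_zH(z)\ge\frac1{2n}\sum_iH(z_i). \tag{4}$$

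**Small $T$.** Take $f(w,\theta;z)=-w_z-\theta^2/4$ on $[0,1]^{2n}\times[-1,1]$, starting from zero. For both algorithms, $w_T$ vanishes outside the sample and has a coordinate of size at least $\min\{1,q\}$. By (4), $\epsilon_{\rm gen}\gtrsim1/n$. This proves all our lower bounds for bounded $T$. From now on assume

$$T\ge(2\Lambda^4)^{q+1}+\Lambda^2Q .$$

**Times.** Each construction uses an integer $t_0\ge1$ with $\Lambda^4t_0\le T$. For any real $m\in[1,T]$, the choice

$$t_0=\lceil m/(2\Lambda^4)\rceil \tag{5}$$

is admissible and satisfies $m\lesssim t_0\le m$. Put

$$t_1=\Lambda t_0,\qquad t_2=\Lambda^2t_0,\qquad t_3=\lfloor T/\Lambda^2\rfloor\ge t_2 .$$

Let $\mathcal I$ be the set of indices used in the first $t_0$ steps, including all batch members. Let $U$ and $U'$ be the sets of sample values used in the first $t_0$ and $t_1$ steps, respectively. With $K=1$ for SGDA,

$$\mathbb E|\mathcal I|=n\big(1-(1-K/n)^{t_0}\big)\ge\tfrac12\min\{n,Kt_0\}. \tag{6}$$

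**Clocks.** A *clock set for time $t'$* is a coordinate $s\in[0,3]$ of $w$ with three properties:

- It enters $f_0$ only through $-s^2/4$.
- We have $\partial_sF=0$ whenever $s\le1$.
- It starts at $\prod_{t\le t'}(1+q/(2t))^{-1}$.

Such a coordinate increases to exactly $1$ at time $t'$. It then gains at least $\alpha_t(\frac12-\eta C_0)\ge\alpha_t/4$ per step until it stops at $3$. By (2), it equals $3$ from time $\Lambda t'$ onward.

### A.5 The Hard Instances for Theorems 2 and 3

These instances work in four stages. A vector $x$ records the early samples. The record is encoded as the direction of a small vector $y$. Negative curvature then enlarges $y$. Finally, a term depending on the sample reads the code.

**The code.** Let $\mathcal H$ have one coordinate for each $A\subseteq[N]$, and let $P_j$ project onto the coordinates with $j\in A$. For $\omega\in\mathbb R^N$ define

$$\Psi(\omega)=\bigotimes_{j=1}^N(\cos\omega_j,\sin\omega_j),\qquad\text{that is,}\qquad\Psi(\omega)_A=\prod_{j\in A}\sin\omega_j\prod_{j\notin A}\cos\omega_j .$$

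Then $\|\Psi\|=1$ and $\|P_j\Psi\|^2=\sin^2\omega_j$. The vectors $\Psi$, $\partial_j\Psi$ and $\partial_j\partial_k\Psi$ for $j<k$ are orthonormal, and $\partial_j^2\Psi=-\Psi$. Thus

$$\|D\Psi[v]\|=\|v\|,\qquad\|D^2\Psi[v,v]\|\le\sqrt3\,\|v\|^2 .$$

For the scalar function $\varphi$ specified below, set

$$\Phi(u)=\Psi(\varphi(u_1),\dots,\varphi(u_N)),\qquad J(u,v)=h(2-\|v\|^2)\langle\Phi(u),v\rangle .$$

Since $\varphi'$ and $\varphi''$ are bounded, $J$ and its first two derivatives are bounded independently of $N$.

**The objective.** Let $w=(s,\bar s,x,y)$. Here $s$ and $\bar s$ are clocks set for $t_0$ and $t_3$. The vectors $x\in\mathbb R^N$, $y\in\mathcal H$ and $\theta$ range over unit balls and start at zero.

Given $\zeta\in(0,\frac12]$, define $a(0)=0$ and $a'(\rho)=\max\{\rho/2,\rho-\zeta\}$. Write $g=h(\bar s-1)$, and let

$$
f=-\frac{s^2+\bar s^2}4-a(\|y\|)-\frac\mu2\|\theta\|^2+\eta F,\qquad
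F=F_{\rm in}-h(s-2)\,\zeta^2J(x/\zeta,y/\zeta)+g^2F_{\rm out}.
$$

The remaining ingredients are as follows, where $e_z$ is a coordinate vector and $\sigma=1/(1+\Lambda^2Q)$.

| | Instance I (SGDA) | Instance II ($\mathrm{SGDmax}_K$) |
|---|---|---|
| Space of $\theta$ | $\mathcal H$ | $\mathbb R^N$ |
| $\mu$ | $1/\kappa\in[0,\frac12]$ | $\frac12$ |
| $\varphi(u)$ | $\frac\pi2h(u)$ | $\arctan(1+u)$ |
| $F_{\rm in}$ | $h(2-s)^2\lVert e_z-x\rVert^2$ | $h(2-s)\langle e_z-x,\theta\rangle$ |
| $F_{\rm out}$ | $\frac12\lVert y\rVert^2+\sigma\langle y,\theta\rangle-\frac12\lVert P_z\theta\rVert^2$ | $\lVert y\rVert^2-\frac12\lVert P_zy\rVert^2$ |
| Constant $b\le1$ used below | $2\eta q$ | $2\eta^2q$ |

**Lemma 4.** *Both objectives are $1$-smooth and $\mu$-strongly concave in $\theta$. Their values and gradients are bounded by an absolute constant.*

*Proof.* The factor $\zeta^2$ compensates for two differentiations of $J(x/\zeta,y/\zeta)$. So $F$ and its first two derivatives are bounded by $C_0$, uniformly in $N$, $\zeta$ and $\sigma$. Also, $F$ is concave in $\theta$. It remains to check smoothness.

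Where $\|y\|<2\zeta$, we have $a(\|y\|)=\|y\|^2/4$, so $\|\nabla^2f\|\le\frac12+\eta C_0\le1$.

Where $\|y\|>2\zeta$, the $J$ term vanishes. The Hessian of $a(\|y\|)$ has spectrum in $[\frac12,1]$, and $\nabla_y^2F_{\rm out}$ has spectrum in $[1,2]$. Hence $\|\nabla_y^2f\|\le1-\eta g^2$. The mixed block between $y$ and the other variables comes only from $\eta g^2F_{\rm out}$ and has norm at most $\eta C_0g$. The remaining block has norm at most $\frac12+\eta C_0\le\frac34$. Now apply (3).

The gradient is Lipschitz and its derivative has norm at most $1$ almost everywhere on a convex domain. It is therefore $1$-Lipschitz. ∎

**Lemma 5.** *Let $c_1=e^{-q^2/2}(2\Lambda^4)^{-q}$. In both instances, every run has $y_{t_3}=\rho\,\Phi(x^*/\zeta)$, where*

$$
x^*\ge0,\qquad x_j^*=0\ \ (j\notin U'),\qquad x_j^*\ge\frac b{K\Lambda t_0}\ \ (j\in U),
$$

$$
\rho\ge2\zeta,\qquad\rho\ge\min\{1,\ c_1\zeta(T/t_0)^q\}.
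$$

*In Instance I, also $\theta_{t_3}=0$.*

*Proof.* During the first $t_3$ steps, $g^2F_{\rm out}$ and its gradient vanish. In particular, $\theta$ stays at zero in Instance I. Let $t_*$ be the first time that $s\ge2$. Then $t_0<t_*\le t_1$.

*Recording.* For $t\le t_*$, the $J$ term is inactive and $y_t=0$. Let $\bar e_t$ be the average of $e_{z_i}$ over the indices used at step $t$. In Instance II, the best response is

$$\theta_t=2\eta\,h(2-s_{t-1})(\bar e_t-x_{t-1}),$$

which is feasible because $4\eta\le1$. Thus in both instances

$$x_t=(1-\lambda_t)x_{t-1}+\lambda_t\bar e_t,\qquad\lambda_t=\frac{b\,h(2-s_{t-1})^2}t\in\Big[0,\frac1t\Big].$$

Put $x^*=x_{t_*}$. For $t\le t_0$, the coefficient of $\bar e_t$ in $x^*$ is at least

$$\frac bt\prod_{t<k\le t_*}\Big(1-\frac1k\Big)=\frac b{t_*}\ge\frac b{\Lambda t_0}.$$

This proves the claims about $x^*$.

*Encoding.* After time $t_*$, the term $F_{\rm in}$ and its gradient vanish. Suppose $x=x^*$ and $y=\rho\,\Phi(x^*/\zeta)$ with $\rho\ge0$. Since $\|\Phi\|\equiv1$, we have $D\Phi^\top\Phi=0$, so $\nabla_xf=0$. Moreover, $\nabla_yf$ is parallel to $\Phi(x^*/\zeta)$. With $p(\nu)=\nu h(2-\nu^2)$, the update is

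$$\rho_t=\min\Big\{1,\ \rho_{t-1}+\alpha_t\big[a'(\rho_{t-1})+\eta\zeta\,h(s_{t-1}-2)\,p'(\rho_{t-1}/\zeta)\big]\Big\}.$$

We have $p'=1$ on $[0,1]$, $|p'|\le C_0$ everywhere, and $p'=0$ on $[2,\infty)$. The bracket is therefore

- at least $\eta\zeta\,h(s_{t-1}-2)$ if $\rho_{t-1}\le\zeta$,
- at least $\zeta/4\ge\eta\zeta$ if $\zeta\le\rho_{t-1}\le2\zeta$,
- equal to $\rho_{t-1}-\zeta$ if $\rho_{t-1}\ge2\zeta$.

So the assumed form of $(x,y)$ persists through time $t_3$, and $\rho_t$ is non-decreasing. Since $s=3$ from time $t_1$, (2) gives $\rho_{t_2}\ge2\zeta$.

*Growth.* Between $t_2$ and $t_3$, each step multiplies $\rho_t-\zeta$ by $1+q/t$ until $\rho_t$ reaches $1$. The product bound in (2), with $t_3+1>T/\Lambda^2$, completes the proof. ∎

### A.6 Proof of Theorem 2

Let $m$ be the minimum in the statement.

**Upper bound.** If $m=n$, use $\epsilon_{\rm gen}\le M$. If $m=T$, note that SGDA is $(T/n,0)$-stable, and let $\lambda\downarrow0$ in Proposition 1.

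Otherwise, apply Lemma 3 with $t_0=\lceil\max\{\tau,m\}\rceil$ and Proposition 1 with $\lambda=\ell m/n$. Then $1+\ell/(\mu+\lambda)\le2\min\{\kappa,n/m\}$, so

$$\epsilon_{\rm gen}\lesssim\frac1n\Big[m+\min\Big\{\kappa,\frac nm\Big\}\frac{T^q}{m^q}\Big]\le\frac{2m}n .$$

The last step holds because $m^{q+1}=\kappa T^q$ or $m^{q+2}=nT^q$.

**Lower bound.** Use Instance I with $N=2n^2$, with $t_0$ from (5), and with $\zeta=b/(\Lambda t_0)$. Since $t_0\le m$, we have $T^q/t_0^{q+1}\ge\max\{\mu,t_0/n\}$, and this maximum is at most $1$. Lemma 5 gives

$$\|y_{t_3}\|\ge\frac{c_1b}\Lambda\max\Big\{\mu,\frac{t_0}n\Big\}. \tag{7}$$

The code has angle $\pi/2$ on $U$ and angle $0$ outside $U'$. Hence $y_{t_3}$ lies in the coordinate subspace

$$V=\{v\in\mathcal H:\ v_A=0\text{ unless }U\subseteq A\subseteq U'\}.$$

*The final steps preserve the code.* For $t>t_3$ and $\|y\|\ge2\zeta$, the updates before projection are

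$$
y^+=y+\alpha_t\Big[\Big(\frac{a'(\|y\|)}{\|y\|}-\eta g^2\Big)y-\eta g^2\sigma\theta\Big],\qquad
\theta^+=\theta-\beta_t(\mu I+\eta g^2P_z)\theta+\beta_t\eta g^2\sigma y .
$$

These updates and the projections preserve $V$. Because $t>T/\Lambda^2$, we have $\beta_t\le1$ and $\sum_{t_3<t\le T}\beta_t\le\Lambda^2Q\le1/\sigma$. Since $\mu\le\frac12$ and $\eta\le\frac14$,

$$\|y^+\|\ge\|y\|+\frac{\alpha_t}4\big(\|y\|-\|\theta\|\big),\qquad\|\theta^+\|\le\|\theta\|+\sigma\beta_t\|y\| .$$

Starting from $\theta_{t_3}=0$, induction shows that $\|y_t\|$ is non-decreasing and that

$$\|\theta_t\|\le\sigma\sum_{t_3<k\le t}\beta_k\|y_{k-1}\|\le\|y_t\|.$$

So $y_T\in V$, and $y_T$ satisfies (7).

*The gap.* At time $T$ both clocks equal $3$. Up to a term independent of $\theta$ and $z$,

$$f(w_T,\theta;z)=\eta\sigma\langle y_T,\theta\rangle-\frac\mu2\|\theta\|^2-\frac\eta2\|P_z\theta\|^2 .$$

Setting the coordinates of $\theta$ outside $V$ to zero cannot decrease this expression. Thus the empirical objective has a maximizer $\hat\theta\in V$.

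The function $H(j)=\|P_j\hat\theta\|^2$ vanishes outside $U'$ and equals $\|\hat\theta\|^2$ on $U$. Using $\hat\theta$ as a candidate in the population problem and applying (4),

$$R(w_T)-R_S(w_T)\ge\frac{\eta|\mathcal I|}{4n}\|\hat\theta\|^2\ge0. \tag{8}$$

With probability at least $3/4$, all $n$ sample values are distinct. This event is independent of $\mathcal I$. On it, $\bar P=\frac1n\sum_iP_{z_i}$ has norm at most $|U'|/n\le\Lambda t_0/n$ on $V$.

Either $\|\hat\theta\|=1$, or stationarity gives $\eta\sigma y_T=(\mu I+\eta\bar P)\hat\theta$. In the latter case, (7) yields

$$\|\hat\theta\|\ge\frac{\eta\sigma\|y_T\|}{\mu+\Lambda t_0/n}\ge\frac{\eta\sigma c_1b}{2\Lambda^2}.$$

This constant does not depend on $\mu$. Taking expectations in (8) and using (6) gives $\epsilon_{\rm gen}\gtrsim t_0/n\gtrsim m/n$. ∎

### A.7 Proofs of Theorem 3 and Corollary 1

**Upper bound.** If $K\le T^q$, then $K\le(KT)^{q/(q+1)}\le T^q$, and Theorem 1 gives $\epsilon_{\rm gen}\lesssim(KT)^{q/(q+1)}/n$. If $K>T^q$, then $T^q\le(KT)^{q/(q+1)}$, and the second part of Lemma 3 with Proposition 1 gives $\epsilon_{\rm gen}\lesssim T^q/n$. In all cases $\epsilon_{\rm gen}\le M$.

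**Lower bound.** Use Instance II, which satisfies Assumption 2 for every $\kappa\ge2$. Take

$$N=2n,\qquad t_0=\big\lceil(T^q/K)^{1/(q+1)}\big\rceil,\qquad\zeta=\tfrac12(t_0/T)^q .$$

This $t_0$ is admissible because $t_0\le2T^{q/(q+1)}\le T/\Lambda^4$. By Lemma 5, $y_{t_3}=\rho\Psi(\omega)$, where $\rho\ge\max\{2\zeta,c_1/2\}$ and $\tan\omega_j=1+x_j^*/\zeta$.

For $t>t_3$ and $\|y\|\ge2\zeta$, the update before projection is $y^+=(a_1I+a_2P_{z_{i_t}})y$, where

$$a_1=1+\alpha_t\Big(\frac{a'(\|y\|)}{\|y\|}-2\eta g^2\Big)\ge1,\qquad a_2=\alpha_t\eta g^2\ge0 .$$

This update keeps the product form and does not decrease the norm. It multiplies $\tan\omega_{z_{i_t}}$ by $1+a_2/a_1$ and leaves the other angles unchanged. Hence $y_T=\rho_T\Psi(\omega)$ with $\rho_T\ge c_1/2$. Its angles satisfy $\tan\omega_j\ge1+x_j^*/\zeta$ for all $j$, and $\tan\omega_j=1$ outside the sample.

Put $H(j)=\sin^2\omega_j-\frac12$. For $0\le u\le1$ we have $\frac{(1+u)^2}{1+(1+u)^2}-\frac12\ge\frac u5$. So $H(j)\ge\frac15\min\{1,x_j^*/\zeta\}$, and $H$ vanishes outside the sample.

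Up to a term independent of $\theta$ and $z$,

$$f(w_T,\theta;z)=-\tfrac14\|\theta\|^2-\tfrac\eta2\rho_T^2H(z).$$

By (4), (6) and the lower bound on $x^*$,

$$\epsilon_{\rm gen}\gtrsim\frac{\min\{n,Kt_0\}}n\,\min\Big\{1,\frac{T^q}{Kt_0^{q+1}}\Big\}.$$

If $K\le T^q$, the last factor is at least $2^{-q-1}$, and $Kt_0\ge(KT)^{q/(q+1)}$. If $K>T^q$, then $t_0=1$ and the right side equals $T^q/n$. This proves Theorem 3. ∎

**Corollary 1.** The quantity $(nT^q)^{1/(q+2)}$ is a weighted geometric mean of $n$ and $T^{q/(q+1)}$, so it is at least their minimum. For fixed $\kappa$, Theorem 2 and Theorem 3 with $K=1$ therefore give the same order. For part 2, use Instance II with $K=n$, and apply Theorem 1 to SGDA on that instance. ∎

### A.8 Proof of Theorem 4

Let $m$ be the minimum in the statement.

**Upper bound.** Put $k=\lceil m\rceil\le\min\{n,T\}$. Let $\mathcal F$ be generated by all indices $i_1,\dots,i_T$ and the samples $z_{i_1},\dots,z_{i_k}$. Set $\bar w=\mathbb E[w_T\mid\mathcal F]\in\mathcal W$, and choose an $\mathcal F$-measurable population maximizer $\bar\theta$ at $\bar w$.

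We have $R_S(\bar w)\ge\frac1n\sum_if(\bar w,\bar\theta;z_i)$. Given $\mathcal F$, all but at most $k$ samples retain their original distribution. Hence $\mathbb E[R(\bar w)-R_S(\bar w)]\le Mk/n$. Since $R$ and $R_S$ are $L$-Lipschitz,

$$\epsilon_{\rm gen}\le\frac{Mk}n+2L\,\mathbb E\|w_T-\bar w\|. \tag{9}$$

If $m=T$, then $w_T=\bar w$ and we are done. If $m=n$, use $\epsilon_{\rm gen}\le M$. It remains to treat $m^{Q+3/2}=nT^Q$.

Step $t$ is $(1+Q/t)$-Lipschitz in the Euclidean norm, and changing its sample moves the result by at most $2\beta_tL$. So replacing a sample with index $j\notin\{i_1,\dots,i_k\}$ changes $w_T$ by at most

$$\Delta_j=\sum_{k<t\le T}a_t\mathbf 1\{i_t=j\},\qquad a_t=\frac{2r^2cL}t\Big(\frac Tt\Big)^Q .$$

The Efron–Stein inequality states that a function $X$ of independent inputs satisfies $\mathbb E\|X-\mathbb EX\|^2\le\frac12\sum_j\mathbb E\|X-X^{(j)}\|^2$, where $X^{(j)}$ has input $j$ resampled. Apply it conditionally on $\mathcal F$. Since $\Pr(i_t=i_{t'})=1/n$ for $t\ne t'$,

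$$
\mathbb E\|w_T-\bar w\|^2\le\mathbb E\sum_j\Delta_j^2\le\sum_{t>k}a_t^2+\frac1n\Big(\sum_{t>k}a_t\Big)^2\lesssim\Big(\frac Tk\Big)^{2Q}\Big(\frac1k+\frac1n\Big).
$$

As $m\le k\le n$, the last term in (9) is $\lesssim T^Qm^{-Q-1/2}=m/n$.

**Lower bound.** Here the max player records and enlarges the data, and the min player copies the record at the end. Take $t_0$ from (5), $N=2n$ and $\delta=\sqrt{t_0}/n$.

Let $w=(\bar s,y)$ and $\theta=(x,v)$. The coordinate $\bar s$ is a clock set for $t_3$, and $x,y\in[0,\delta]^N$. The vector $v$ ranges over a unit ball with one coordinate for each $A\subseteq[N]$ of size at most $t_0$. Start $x,y,v$ at zero. With $g=h(\bar s-1)$ and $\Gamma=e^{Q^2/2}(2\Lambda^2)^Q/Q$, define

$$
f=-\frac{\bar s^2}4+\frac12\|x\|^2+\Gamma x_z+\eta F,
$$

$$
F=-g^2\Big(\frac12\|x\|^2+\langle x,y\rangle\Big)+\sum_Av_A^2\Big(\frac1{\sqrt{t_0}}\sum_{j\in A}y_j-\mathbf 1\{z\in A\}\Big).
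$$

*Regularity.* We have $\|x\|,\|y\|\le\sqrt2$. The coefficient of each $v_A^2$ is affine in $y$, with value and gradient bounded by $1$. So $F$ obeys the bounds by $C_0$. The $xx$ block of $\nabla^2f$ is $(1-\eta g^2)I$, the mixed block has norm at most $\eta C_0g$, and the remaining block has norm at most $\frac34$. By (3), $f$ is $1$-smooth.

*The trajectory.* The vector $v$ stays at zero. For $j$ outside the sample, $x_j$ and $y_j$ also stay at zero.

Let $j\in U$. At time $t_0$ we have $x_j\ge\min\{\delta,Q\Gamma/t_0\}$. Until time $t_3$, each step multiplies $x_j$ by at least $1+Q/t$, subject to the cap $\delta$. By (2), at time $t_3$,

$$x_j\ge\min\{\delta,\ T^Q/t_0^{Q+1}\}=\delta,$$

where the equality uses $t_0^{Q+3/2}\le nT^Q$.

Afterward $x_j$ remains at $\delta$, because its ascent gradient there is at least $(1-2\eta)\delta$. From time $\Lambda t_3$ we have $g=1$, so $y_j$ gains $\alpha_t\eta\delta$ per step until it reaches $\delta$. Since $\Lambda^2t_3\le T$, (2) shows that $y_j=\delta$ at time $T$.

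*The gap.* At $w_T$, the maximizations over $x$ and $v$ separate. Under any distribution $(\pi_j)$ of $z$, coordinate $x_j$ contributes

$$\tfrac{1-\eta}2x_j^2-\eta x_jy_j+\Gamma\pi_jx_j .$$

This function is convex, zero at $0$ and positive at $\delta$, so it is maximized at $\delta$. Since $\sum_j\pi_j=1$, the maximum over $x$ is the same in $R$ and $R_S$.

Let $n_j$ be the number of samples equal to $j$. The empirical coefficient of $v_A^2$ is

$$\eta\sum_{j\in A}\Big(\frac{y_j}{\sqrt{t_0}}-\frac{n_j}n\Big)\le0,$$

because $y_j/\sqrt{t_0}\le1/n$, and $y_j=0$ when $n_j=0$. So the empirical maximum over $v$ is zero. The population coefficient of $v_U^2$ is $\eta|U|(1/n-1/N)$. Therefore

$$R(w_T)-R_S(w_T)\ge\frac{\eta|U|}{2n}.$$

Two draws give the same value with probability at most $1/n+1/N=3/(2n)$. Since $t_0\le n$,

$$\mathbb E|U|\ge t_0-\binom{t_0}2\frac3{2n}\ge\frac{t_0}4 .$$

Hence $\epsilon_{\rm gen}\gtrsim t_0/n\gtrsim m/n$. ∎
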